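# Charting the Limits of CREDO in Generative Adversarial Imitation Learning: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

CREDO was proposed by Wang et al. (2024) to stabilize generative adversarial imitation learning (GAIL) with nearly deterministic policies. It withholds from the discriminator every demonstration whose reward reaches a threshold $c$. This paper determines how far that idea can go, for Gaussian kernel policies and fully trained discriminators. Suppose that the action noise is small and every state has occupancy at least $\mu$. We prove that CREDO has a global linear convergence guarantee exactly when

$$\log 2<c<c^*(\mu):=\log\frac{2-\mu}{1-\mu}.$$

Above $c^*(\mu)$, we construct a two-state problem on which the policy diverges to infinity, even with soft or adaptive thresholds. For every $c>\log2$, we also construct a problem that plain GAIL solves from every initialization and CREDO does not. Inside the interval, the guarantee holds uniformly as the policy becomes deterministic. It fails for the standard, truncated and AIRL rewards. Finally, averaging over thresholds gives the same guarantee without knowledge of $\mu$.

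## 1 Introduction

Imitation learning replaces a hand-designed reward with expert demonstrations. GAIL (Ho and Ermon 2016) trains a discriminator $D$ to separate expert from imitator, and pays the imitator the reward $-\log(1-D)$. Its deterministic-policy variants need far fewer interactions than its stochastic-policy variants (Kostrikov et al. 2019).

Wang et al. (2024) observed that the deterministic variants often fail, and attributed the failures to exploding gradients. Their remedy, CREDO, trains the discriminator only on demonstrations with reward below $c$. They report good results with $c=5$ and argue that the method lowers the probability of explosion. They give no convergence guarantee.

Can some choice of $c$ guarantee convergence? The answer comes from a normalization. Since the discriminator's loss averages over the retained demonstrations, the odds $D/(1-D)$ have mean one under the imitator. They are also at most $K=e^c-1$. When the noise is small, the best-imitated states can take nearly all of this unit budget, leaving the others without a learning signal. The cap prevents this if the budget cannot fit into a fraction $1-\mu$ of the occupancy, that is, if $K(1-\mu)<1$.

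Our contributions are as follows:

- We prove that above $c^*(\mu)$, CREDO and its soft and adaptive variants can diverge with probability arbitrarily close to one (Theorem 1).
- We show that CREDO can create a permanent failure where plain GAIL has none (Theorem 2).
- We prove the matching guarantee below $c^*(\mu)$, for every finite-state problem with Lipschitz dynamics and coverage $\mu$ (Theorem 3). We also give a version with no threshold to tune (Corollary 2).

Related works are discussed in Supplementary Material D.

## 2 Evidence of Gradient Amplification in CREDO

A one-state example shows that filtering demonstrations is very different from truncating rewards. Let the expert be $\mathcal N(\Delta,\sigma^2)$ with $\Delta>0$, and let the imitator be $\mathcal N(0,\sigma^2)$. Put $X=\Delta/\sigma$, and let $Z$ be standard normal. At the action $\sigma Z$, the density ratio is $u=e^{XZ-X^2/2}$. The policy gradient for a reward $r$ is $\mathbb E[Zr]/\sigma$.

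Plain GAIL has $r=\log(1+u)\le\sqrt u$, so its gradient is at most
$$\sigma^{-1}(1+X/2)e^{-X^2/8}.$$
The truncated reward $\min(r,c)$ obeys the same bound.

CREDO instead gives $r=\log(1+\min(\lambda u,K))$, where $\mathbb E\min(\lambda u,K)=1$ (Proposition 1). As $\sigma\to0$, this reward tends to $c\,\mathbf 1\{Z>z_K\}$, where $\Pr(Z>z_K)=1/K$. The gradient is therefore asymptotic to $c\varphi(z_K)/\sigma$, with $\varphi$ the normal density.

The example gives two insights:

- At a fixed disparity, the gradient of plain GAIL vanishes, while that of CREDO grows like $1/\sigma$.
- CREDO rewards the best $1/K$ fraction of the imitator's behavior. For $c=5$, this is about $0.7\%$.

The first point conflicts with Theorem 1 of Wang et al. (2024), which predicts explosion for plain GAIL under disparity. Their estimator contains the policy density as a factor. At a fixed action away from the mean, this factor decays faster than $\sigma^{-2}$ grows. We do not use that theorem.

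## 3 The Limits of CREDO: A Threshold View

We first fix the model. We then give the negative results, followed by the matching guarantee.

### 3.1 Background and Notation

**Markov decision process.** The state space $\mathcal S$ is finite with $|\mathcal S|\ge2$. Actions lie in $\mathbb R^n$, the transition probabilities are Lipschitz in the action, and the discount factor is $\gamma\in(0,1)$. The process has *coverage* $\mu>0$ if the normalized discounted state distribution of every stationary policy gives every state mass at least $\mu$. An initial distribution of full support ensures positive coverage.

Following Wang et al. (2024), the imitator is $\mathcal N(h(s),\sigma^2I)$. Its mean $h=\sum_s\kappa(s,\cdot)a_s$ lies in the reproducing kernel Hilbert space of a kernel $\kappa$, with norm $\|\cdot\|$. We take the expert to be $\mathcal N(h_{\rm E}(s),\tau^2I)$, with $h_{\rm E}$ in the same space and
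$$0<\sigma\le\tau\le1.$$
This includes the realizable case $\sigma=\tau$ and the deterministic limit $\sigma\to0$.

An *instance* consists of the process, $\kappa$ and $h_{\rm E}$. We write $d_h,d_{\rm E}$ for the state distributions, $\rho_h,\rho_{\rm E}$ for the state-action densities, and $u=\rho_{\rm E}/\rho_h$.

**GAIL with a filter.** Write $v=D/(1-D)$ for the odds, so that $r=\log(1+v)$. A *filter with threshold $c$* is a nonincreasing function $\chi:[0,\infty)\to[0,1]$ that is positive on $[0,c)$ and zero on $(c,\infty)$. It retains a demonstration of reward $r$ with probability $\chi(r)$. CREDO (Wang et al. 2024, Algorithm 1) is $\chi=\mathbf 1_{[0,c)}$. Throughout, $K=e^c-1$.

**Definition 1 (Equilibrium).** A retention rate $w(s,a)$ is *compatible* with $D$ if it lies between the one-sided limits of $\chi$ at $r(s,a)$. The pair $(w,D)$ is an *equilibrium* if, in addition, $D$ maximizes
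$$\lambda\,\mathbb E_{\rho_{\rm E}}[w\log D]+\mathbb E_{\rho_h}[\log(1-D)],\qquad \lambda=1/\mathbb E_{\rho_{\rm E}}[w]. \tag{1}$$

The first term of (1) is the average over retained demonstrations. A fractional rate at $r=c$ describes demonstrations that are repeatedly dropped and readmitted.

**Proposition 1.** *For every $h$ and every filter with $c>\log2$, an equilibrium exists and its odds are unique. They satisfy*
$$v=V(\log(\lambda u)),\qquad \mathbb E_{\rho_h}[v]=1. \tag{2}$$
*Here $V$ depends only on the filter, $\log V$ is nondecreasing and 1-Lipschitz, and $V(y)\le\min(e^y,K)$. For CREDO, $v=\min(\lambda u,K)$.*

**Proof.** See Supplementary Material A.1.

Training the discriminator leads to this equilibrium.

**Proposition 2.** *Fix $h$ and use CREDO with $c>\log2$. Consider gradient ascent on the logits in (1),*
$$\partial_t\log v_t=\lambda_tw_t\rho_{\rm E}(1-D_t)-\rho_hD_t,$$
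*with $w_t$ compatible with $D_t$ and $0<v_0\le K$. Every jointly measurable solution that is locally absolutely continuous in $t$ converges pointwise to $\min(\lambda u,K)$.*

**Proof.** See Supplementary Material A.2.

Let $r_h$ be the equilibrium reward. The policy update is
$$h_{t+1}=h_t+\alpha\tau^2G(h_t),\qquad G(h)=\nabla_{h'}\mathbb E_{\rho_{h'}}[r_h]\big|_{h'=h}. \tag{3}$$
For other rewards, we use (3) with the unfiltered optimal discriminator $v=u$. As in the analysis of Wang et al., the discriminator is trained against the current policy.

### 3.2 Divergence above the Threshold

**Theorem 1.** *Let $\mu\in(0,1/2)$, $\gamma\in(0,1)$ and $c_1>c^*(\mu)$. There is a two-state process with coverage $\mu$ and scalar actions for which the following holds, with $h_{\rm E}=0$ and $\kappa=\operatorname{diag}(\zeta^2,1)$ for any $\zeta\in(0,1]$.*

*For every $c_2\ge c_1$ and $\chi_0>0$ there is $\tau_0>0$ with this property. Let $\sigma\le\tau\le\tau_0$ and $0<\alpha\le1$. At each iteration use any filter with threshold at most $c_2$ and with $\chi\ge\chi_0$ on $[0,c_1)$. Then*
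$$|h_0(2)|\ge\max\{\sqrt\tau,\,2|h_0(1)|\}\quad\Longrightarrow\quad |h_t(2)|\to\infty.$$
*In particular, a Gaussian initialization $h_0\sim\mathcal N(0,\kappa)$ diverges with probability at least $1-\sqrt\tau-2\zeta$.*

**Proof.** See Supplementary Material B.2.

State 1 takes nearly all the reward. The action at state 2 is then trained only to reach state 1, which drives it away from the expert. The filters may depend on the whole training history.

**Remark 1.** The neglected state need not be rare. For $c_1=5$ and $\mu\le0.006$, the construction can give it more than $99\%$ of the occupancy.

The filter itself can also be the cause of failure.

**Theorem 2.** *For every $c>\log2$ and $\gamma\in(0,1)$, there is a two-state instance with positive coverage, a scalar policy parameter $\theta$ and expert parameter $0$ such that, for all sufficiently small $\alpha$ and $\sigma=\tau$:*

1. *plain GAIL satisfies $\theta_t\to0$ from every initialization;*
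2. *CREDO with threshold $c$ satisfies $|\theta_t|\ge1/2$ for all $t$ whenever $|\theta_0|\ge2$.*

**Proof.** See Supplementary Material B.3.

Here CREDO cannot pass the point where the better-imitated state has occupancy exactly $1/K$.

### 3.3 Restoring Convergence with a Lower Threshold

**Theorem 3.** *Fix any instance with coverage $\mu$ and any $c\in(\log2,c^*(\mu))$. There are $\tau_0,\alpha_0,\beta,C>0$ such that, for all $0<\sigma\le\tau\le\tau_0$, $0<\alpha\le\alpha_0$ and $h_0$, CREDO satisfies*
$$\|h_t-h_{\rm E}\|\le\max\left\{\mathcal E_0\exp\Big(-\beta\alpha t\min\Big\{1,\frac{\tau^2}{\sigma\mathcal E_0}\Big\}\Big),\ C\tau^2(\tau-\sigma)\right\}, \tag{4}$$
*where $\mathcal E_0=\|h_0-h_{\rm E}\|$.*

**Proof.** See Supplementary Material C.1.

When $\sigma=\tau$, the iterates converge to the expert. When $\sigma\le\tau^2/\mathcal E_0$, the error contracts at a rate independent of both noise levels until it is $O(\tau^3)$.

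**Corollary 1.** *Let $\mu\in(0,1/2)$. The conclusion of Theorem 3 holds on every instance with coverage $\mu$ if and only if $\log2<c<c^*(\mu)$.*

**Proof.** See Supplementary Material C.2.

Since $c^*(\mu)\le\log3$, the value $c=5$ is never in this interval. The other rewards analyzed by Wang et al. also lack the guarantee.

**Proposition 3.** *For every $\mu\in(0,1/2)$, the conclusion of Theorem 3 fails, already for $\sigma=\tau$, on some instance with coverage $\mu$ for each of these rewards:*

- *the standard reward $\log(1+u)$;*
- *its truncation $\min\{\log(1+u),c\}$, for any $c>0$;*
- *the AIRL reward $\log u$ (Fu et al. 2018).*

**Proof.** See Supplementary Material B.4.

**Remark 2.** If the filtered loss is divided by the original number of demonstrations, then $\lambda=1$ in (1) and CREDO reduces to truncation. Thus averaging over the retained demonstrations is essential to Theorem 3.

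### 3.4 Averaging over Thresholds

The coverage is usually unknown. By Theorem 1, any bounded range of thresholds that stays away from $\log2$ fails once $\mu$ is small. We therefore let the rewarded fraction $1/K$ range over all of $(0,1)$.

**Corollary 2.** *Let $G_\ell$ be the CREDO gradient with threshold $\log(1+1/\ell)$, and use $\bar G=\int_0^1G_\ell\,d\ell$ in (3). Then the conclusion of Theorem 3 holds on every instance with positive coverage.*

**Proof.** See Supplementary Material C.3.

## 4 Conclusion

This paper identifies exactly which thresholds give CREDO a global convergence guarantee under coverage. The threshold controls the fraction of the imitator's behavior that is rewarded. The guarantee holds when this fraction is below one but large enough to reach every state.

The results concern exact expectations and fully trained discriminators, and their constants depend on the instance. The failures therefore persist with unlimited data. Theorem 3, however, bounds iterations and not samples: in Section 2, the retained fraction of demonstrations is $e^{-(1+o(1))X^2/2}$. These worst-case results do not contradict the experiments of Wang et al. (2024).

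---

# Supplementary Material

The letters $\beta$ and $C$ denote positive constants that may change from line to line. They may depend on the instance and on the stated range of filters. They never depend on $\sigma,\tau,\alpha$ or $h$.

## A Analysis of the Filtered Discriminator

### A.1 Proof of Proposition 1

Pointwise maximization of (1) gives $v=\lambda wu$, where $0<u<\infty$. If $v>K$, then $w=0$ and so $v=0$, a contradiction. If $v=0$, then $w>0$, again a contradiction. Hence $0<v\le K$, and $y=\log(\lambda u)$ satisfies
$$y=\log v-\log w.$$

By compatibility, $-\log w$ is a nonnegative, nondecreasing function of $\log v$ with its jumps filled in. It stays bounded as $v\to0$, and it tends or jumps to $+\infty$ at $v=K$. Each real $y$ therefore has exactly one solution $v=V(y)$. This $V$ has the stated properties and tends to $K$ as $y\to\infty$. For CREDO, $V(y)=\min(e^y,K)$.

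The condition on $\lambda$ in (1) reads $\mathbb E_{\rho_h}v=1$. The map $\lambda\mapsto\mathbb E_{\rho_h}V(\log(\lambda u))$ is continuous and nondecreasing, with limits $0$ and $K>1$. So a solution exists, and $w=v/(\lambda u)$ completes it to an equilibrium. Two solutions give pointwise ordered odds with equal means, so their odds coincide. ∎

### A.2 Proof of Proposition 2

The equation is
$$\partial_t\log v_t=\rho_h\,\frac{\lambda_tw_tu-v_t}{1+v_t}.$$
The derivative is negative above $K$, so $v_t\le K$. It vanishes at almost every time when $v_t=K$. By Fubini's theorem, for almost every $t$ we have $\lambda_tw_tu=K$ almost everywhere on $\{v_t=K\}$. We restrict to these times.

Put $\Psi(l)=\mathbb E_{\rho_h}\min(lu,K)$, which is strictly increasing while it is below $K$. Then
$$1=\mathbb E_{\rho_h}[\lambda_tw_tu]=\Psi(\lambda_t)+\mathbb E_{\rho_h}\big[(\lambda_tu-K)_+\mathbf 1\{v_t<K\}\big].$$
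Since $\Psi(\lambda)=1$, we get $1\le\lambda_t\le\lambda$.

Let $l=\liminf\lambda_t$ and $0<l'<l$. Each point with $l'u>K$ reaches $v_t=K$ in finite time and eventually stays there. Along times with $\lambda_t\to l$, dominated convergence gives
$$1\le\Psi(l)+K(l/l'-1).$$
Letting $l'\uparrow l$ shows that $l=\lambda$, so $\lambda_t\to\lambda$.

Finally, the derivative is negative when $v_t>\lambda_tu$ and positive when $v_t<\min(\lambda_tu,K)$. In both cases it is bounded away from zero when the gap is. Hence $v_t\to\min(\lambda u,K)$. ∎

### A.3 Decomposition of the Gradient

Let $Z\sim\mathcal N(0,I_n)$, and set
$$\Delta_s=h_{\rm E}(s)-h(s),\qquad e_s=|\Delta_s|,\qquad \bar e=\max_se_s,\qquad x_s=\sigma e_s/\tau^2.$$
At the action $h(s)+\sigma Z$, the value of $\log(\lambda u)$ is
$$Y_s=b_s+\frac{|Z|^2}{2}-\frac{|\Delta_s-\sigma Z|^2}{2\tau^2}=A_s+x_sZ_1. \tag{5}$$
Here $Z_1$ is the component of $Z$ along $\Delta_s$, and
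$$b_s=\log\frac{\lambda\sigma^nd_{\rm E}(s)}{\tau^nd_h(s)},\qquad A_s=b_s-\frac{e_s^2}{2\tau^2}+\Big(1-\frac{\sigma^2}{\tau^2}\Big)\frac{|Z|^2}{2}.$$

The reward is $F(Y_s)$, where $F=\log(1+V)$. By Proposition 1, $0\le F\le c$ and $0\le F'(y)\le\min(1,e^y)$ almost everywhere. Define
$$m_s=\mathbb EV(Y_s),\qquad R_s=\mathbb EF(Y_s),\qquad g_s=\mathbb E[Z_1F(Y_s)].$$
Equation (2) says that
$$\sum_sd_h(s)m_s=1. \tag{6}$$
Since $A_s$ is even in $Z$,
$$g_s=\mathbb E\big[Z_1(F(A_s+x_sZ_1)-F(A_s))\big]\in[0,\min(c,x_s)], \tag{7}$$
and the integrand is nonnegative.

The components of $\mathbb E[ZF(Y_s)]$ orthogonal to $\Delta_s$ vanish by symmetry. Hence $G=G_{\rm drift}+G_{\rm pull}$, where
$$G_{\rm drift}=\sum_sR_s\nabla d_h(s),\qquad G_{\rm pull}=\sum_{s:\,e_s>0}d_h(s)\frac{g_s}{\sigma}\,\kappa(s,\cdot)\frac{\Delta_s}{e_s}. \tag{8}$$

For two policies with state transition matrices $P,P'$, the resolvent identity gives
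$$\|d-d'\|_1\le\frac{\gamma}{1-\gamma}\max_s\|P(s,\cdot)-P'(s,\cdot)\|_1.$$
Couple their actions through the same $Z$. Lipschitz continuity and coverage then yield
$$\|\nabla d_h(s)\|\le C,\qquad |b_s-b_{s'}|\le C\min\{1,\ \bar e+\tau-\sigma\}, \tag{9}$$
with $C$ depending only on the instance.

## B Analysis of Divergence

### B.1 A Two-State Family

Let $0<p<1$, $0\le\varepsilon\le1-p$ and $\psi(a)=a^2/(1+a^2)$. The process $\mathcal M(p,\varepsilon)$ has states $1$ and $2$.

- It starts in state 1 with probability $p$.
- From state 1, the next state is 1 with probability $p$.
- From state 2 under action $a$, the next state is 1 with probability $p+\varepsilon\psi(a)$.

Write $\theta_s=h(s)$ and $\bar\psi(\theta)=\mathbb E\psi(\theta+\sigma Z)$. The occupancy $\omega$ of state 1 solves $\omega=p+\gamma\varepsilon\bar\psi(1-\omega)$, so
$$\omega(\theta_2)=1-\frac{1-p}{1+\gamma\varepsilon\bar\psi(\theta_2)}.$$
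The same formula holds for any stationary policy, with $\bar\psi$ its mean value of $\psi$ at state 2. Thus $p\le\omega\le p+\varepsilon$, and the coverage is positive.

Since $\bar\psi$ is even and has bounded first and second derivatives, $|\omega'(\theta)|\le C\min(1,|\theta|)$. Let $\varphi_\sigma$ be the centered Gaussian density of scale $\sigma$. For $\theta>0$,
$$\bar\psi'(\theta)=\int_0^\infty\frac{2a}{(1+a^2)^2}\,\varphi_\sigma(a-\theta)\big(1-e^{-2a\theta/\sigma^2}\big)\,da>0.$$
Restricting the integral to $[\theta,\theta+\sigma]$ shows that, if $\varepsilon>0$,
$$\omega'(\theta)\ge\frac{\beta\theta}{(1+\theta^2)^2}\qquad\text{for }\theta\ge\sigma. \tag{10}$$

With $h_{\rm E}=0$ and $\theta_2>0$, equation (8) becomes $G=\kappa(1,\cdot)\partial_1+\kappa(2,\cdot)\partial_2$, where
$$\partial_1=-\frac{\omega g_1}{\sigma}\operatorname{sgn}\theta_1,\qquad \partial_2=\omega'(\theta_2)(R_1-R_2)-\frac{(1-\omega)g_2}{\sigma}. \tag{11}$$

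**Lemma 1.** *In $\mathcal M(p,\varepsilon)$, let $e_1\le e_2/2$ and $X=e_2/\tau$. Assume one of the following:*

*(i) the filter has threshold at most $c_2$ and $\chi\ge\chi_0$ on $[0,c_1)$, where $K_1:=e^{c_1}-1>1/p$;*

*(ii) the filter is CREDO, $\sigma=\tau$ and $\omega K\ge1$.*

*Then, for $X$ larger than a constant,*
$$m_2+g_2/x_2\le Ce^{-X^2/1024},\qquad R_1-R_2\ge\beta.$$

**Proof.** We first show that $b_1\le0.3X^2$ for large $X$.

In case (i), equation (6) gives $m_1\le1/p$. By Markov's inequality, $V(Y_1)<K_1$ with probability at least $1-1/(pK_1)>0$. This therefore happens at some point with $|Z|\le C$. At that point $e^{Y_1}=v/w\le K_1/\chi_0$. By (5),
$$b_1\le C+(X/2+C)^2/2\le0.3X^2.$$

In case (ii), equation (6) gives
$$\omega(K-m_1)=\omega K-1+(1-\omega)m_2\ge(1-\omega)m_2. \tag{12}$$
Suppose that $b_1>0.3X^2$. By (5) and (9),
$$Y_1\ge0.175X^2-X|Z|/2,\qquad Y_2\ge-0.2X^2-C+XZ_1.$$
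For large $X$ these imply
$$K-m_1\le K\Pr(|Z|>0.3X),\qquad m_2\ge K\Pr(Z>X/4).$$
The ratio of the first probability to the second tends to zero, which contradicts (12).

In both cases, (9) now gives $b_2\le X^2/3$. Since $x_2\le X$, on the event $|Z|\le X/16$ both $A_2$ and $Y_2$ are at most
$$\Big(\frac13-\frac12+\frac1{512}+\frac1{16}\Big)X^2\le-\frac{X^2}{10}.$$
On this event, $V$ and $F'$ are at most $e^{-X^2/10}$ between $A_2$ and $Y_2$. The complementary event has probability at most $2e^{-X^2/512}$. On it, use $V\le K$, $F'\le1$ and the Cauchy–Schwarz inequality in (7). This proves the first claim.

For large $X$, equation (6) then gives $m_1\ge1/2$. The second claim follows from $R_1\ge m_1/(1+K)$ and $R_2\le m_2$. ∎

### B.2 Proof of Theorem 1

The condition $c_1>c^*(\mu)$ means $1/K_1<1-\mu$. Choose
$$\max(\mu,1/K_1)<p<1-\mu,\qquad 0<\varepsilon\le1-\mu-p.$$
Then $\mathcal M(p,\varepsilon)$ has coverage $\mu$. For Remark 1, take $p=0.007$ and $\varepsilon=0.001$.

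By symmetry, assume that $\theta_2\ge\max(\sqrt\tau,2|\theta_1|)$. Then $X=\theta_2/\tau\ge\tau^{-1/2}$, so Lemma 1(i) applies for small $\tau$. By (10) and (11),
$$\partial_2\ge\theta_2\left[\frac{\beta}{(1+\theta_2^2)^2}-\frac{C}{\tau^2}e^{-X^2/1024}\right].$$
We have $\tau^{-2}\le X^4$ and $\theta_2\le X$. For small $\tau$, the second term in brackets is therefore at most half the first. Thus
$$\partial_2\ge\frac{\beta\theta_2}{(1+\theta_2^2)^2}, \tag{13}$$
uniformly over the allowed filters.

By (7), the update moves $\theta_1$ toward zero by at most $\alpha\zeta^2|\theta_1|$. Hence $|\theta_1|$ does not increase, while $\theta_2$ increases. The assumed inequality therefore persists. By (13), $\theta_2$ cannot have a finite limit.

Under the Gaussian initialization, $\Pr(|\theta_2|<\sqrt\tau)\le\sqrt\tau$, and
$$\Pr(|\theta_2|<2|\theta_1|)=\tfrac2\pi\arctan(2\zeta)\le2\zeta.$$
This proves the last assertion. ∎

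### B.3 Proof of Theorem 2

Put $p=1-(1-1/K)(1+\gamma\varepsilon/2)$, with $\varepsilon>0$ small enough that $p>0$ and $\varepsilon\le1-p$. In $\mathcal M(p,\varepsilon)$, we have $\omega=1/K$ exactly when $\bar\psi=1/2$. For small $\sigma$, this equation has a unique positive solution $\theta_*\in[1/2,2]$, since $\bar\psi\to\psi$ uniformly and $\psi(1)=1/2$.

Take $\kappa=\phi\phi^\top$ with $\phi=(1/2,1)$. Then $h=(\theta/2,\theta)$, and the update is
$$\theta\leftarrow\theta+\alpha\sigma^2\Gamma,\qquad \Gamma=\partial_1/2+\partial_2.$$
By symmetry, consider $\theta>0$.

**Plain GAIL.** Equations (5), (8) and (11) hold with $\lambda=1$ and $F(y)=\log(1+e^y)$. Here $|b_s|\le C$, and $Y_s-b_s\sim\mathcal N(-x_s^2/2,x_s^2)$. Gaussian integration by parts gives $g_s=x_s\mathbb EF'(Y_s)$.

We claim that $R_s\le C\,\mathbb EF'(Y_s)$. If $x_s\le1$, then $R_s\le C$ and $\mathbb EF'(Y_s)\ge\beta$. If $x_s\ge1$, the density of $Y_s-b_s$ is proportional to $e^{-y/2-y^2/(2x_s^2)}$, so
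$$\frac{R_s}{\mathbb EF'(Y_s)}\le\frac{\int F(b_s+y)e^{-y/2}\,dy}{\int F'(b_s+y)e^{-y/2-y^2/2}\,dy}\le C.$$

Set $J(\theta)=\frac{\omega}{4}\mathbb EF'(Y_1)+(1-\omega)\mathbb EF'(Y_2)\in(0,1]$. The pull terms of $\Gamma$ sum to $-\theta J/\sigma^2$. The drift term is at most $C\theta J$ in absolute value. For small $\sigma$ and $\alpha\le1/2$, it follows that
$$0<\theta_{t+1}\le\theta_t\big(1-\alpha J(\theta_t)/2\big).$$
Since $J$ is continuous and positive, $\theta_t\to0$.

**CREDO.** We show that $[\theta_*,\infty)$ is invariant. Put $\delta=\theta-\theta_*\ge0$. Every step has length at most $C\alpha\sigma<1$, so it suffices to consider $\delta\le1$.

Lemma 1(ii) applies with $X\ge1/(2\sigma)$. The identity in (12) gives $K-m_1\le C(\delta+m_2)$. Since $0\le c-F\le\min(c,K-V)$,
$$g_1=-\mathbb E[Z_1(c-F(Y_1))]\le\sqrt{c(K-m_1)}.$$
The quantities $\sqrt{m_2}/\sigma$ and $g_2/\sigma$ tend to zero uniformly for $\delta\in[0,1]$. Hence (10) and (11) give $\Gamma\ge\beta-C\sqrt\delta/\sigma$ for small $\sigma$. The next value of $\delta$ is at least
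$$\delta-C\alpha\sigma\sqrt\delta+\beta\alpha\sigma^2\ge\alpha\sigma^2(\beta-C^2\alpha/4),$$
which is nonnegative for small $\alpha$. ∎

### B.4 Proof of Proposition 3

Take $\mathcal M(\mu,1-2\mu)$, which has coverage $\mu$. Let $\kappa=I$, $\sigma=\tau$ and $h_0(1)=h_{\rm E}(1)=0$. For all three rewards, $\lambda=1$, $|b_s|\le C$, and $\theta_1$ stays zero.

For the standard and truncated rewards, let $h_{\rm E}(2)=0$ and $\theta_2\ge\sqrt\tau$. Both $F(y)$ and $F'(y)$ are at most $e^{y/2}$. Gaussian integration by parts therefore gives
$$R_2+g_2/x_2\le2\mathbb Ee^{Y_2/2}\le Ce^{-X^2/8}.$$
Also $R_1=F(b_1)\ge\beta$. Thus (13) holds for small $\tau$, and $\theta_2\to\infty$.

For AIRL, let $h_{\rm E}(2)=-L$. Now $F(y)=y$, $R_s=b_s-e_s^2/(2\sigma^2)$ and $g_s=x_s$. For $\theta_2\ge1$,
$$\sigma^2\partial_2=\omega'(\theta_2)\big[(\theta_2+L)^2/2+O(\sigma^2)\big]-(1-\omega)(\theta_2+L).$$
For large $L$, this is positive on $[1,2]$ by (10). It is also at least $-(\theta_2+L)$ on $[2,\infty)$. Hence $[1,\infty)$ is invariant when $\alpha\le1/(L+2)$, and the iterates never approach the expert. ∎

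## C Analysis of Global Convergence

### C.1 Proof of Theorem 3

We show that a state with intermediate mean odds is pulled toward the expert. We then show that some state with large error always has intermediate mean odds.

**Lemma 2.** *For every $\eta>0$ and $\bar K<\infty$ there is $\beta>0$, depending also on $n$, with the following property. Let $K\in[1,\bar K]$, $k\in[0,1]$, $b\in\mathbb R$ and $x\ge0$. Put $Y=b+k|Z|^2/2+xZ_1$ and $F(y)=\log(1+\min(e^y,K))$. Then*
$$\eta\le\mathbb E\min(e^Y,K)\le K-\eta\quad\Longrightarrow\quad\mathbb E[Z_1F(Y)]\ge\beta\min(1,x).$$

**Proof.** Otherwise there is a sequence satisfying the hypothesis, with $x_j>0$, for which $g_j:=\mathbb E[Z_1F_j(Y_j)]$ obeys $g_j/\min(1,x_j)\to0$. Pass to a subsequence with $K_j\to K$, $k_j\to k$ and $x_j\to x\in[0,\infty]$.

Suppose that $x=\infty$. We may assume that $-b_j/x_j\to z\in[-\infty,\infty]$. Then $\min(e^{Y_j},K_j)\to K\mathbf 1\{Z_1>z\}$ almost surely. The hypothesis forces $z$ to be finite. Hence $g_j\to\log(1+K)\varphi(z)>0$, a contradiction.

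Suppose that $x<\infty$. The hypothesis forces $b_j$ to be bounded, so assume that $b_j\to b$. It also gives $\Pr(Y<\log K)>0$ for the limit $Y$. With $A_j=Y_j-x_jZ_1$,
$$\frac{g_j}{x_j}=\mathbb E\left[Z_1\frac{F_j(A_j+x_jZ_1)-F_j(A_j)}{x_j}\right].$$
The integrands are nonnegative. On $\{Y<\log K,\ Z_1\ne0\}$ they converge to a positive limit, because $F$ is nondecreasing and has positive derivative below $\log K$. If $x=0$, this limit is $Z_1^2F'(Y)$. Fatou's lemma gives $\liminf g_j/x_j>0$, again a contradiction. ∎

**Lemma 3.** *Let $K$ range over a compact subset of $(1,1/(1-\mu))$. There are $\eta,\tau_0>0$ such that, under CREDO, for all $\sigma\le\tau\le\tau_0$ and all $h$, some state satisfies*
$$e_s\ge\bar e/2,\qquad \eta\le m_s\le K-\eta.$$

**Proof.** Equation (6) and the bounds $m_{s'}\le K$ show that every state satisfies
$$m_s\ge K-\frac{K-1}{d_h(s)}\ge\frac{1-K(1-\mu)}{\mu}>0.$$
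Choose $\eta>0$ smaller than both this bound and $(K-1)/2$, uniformly in $K$.

By (6), some state $s^\circ$ has $m_{s^\circ}\le1$. If $e_{s^\circ}\ge\bar e/2$, we are done. Otherwise, let $s^*$ be a state with error $\bar e$. We show that $m_{s^*}\le K-\eta$.

Choose a constant $B$ with $K\Pr(|Z|>B)\le\eta/2$. Since $m_{s^*}\ge\eta$, there is a point $|z|\le B$ with $Y_{s^*}(z)\ge\log(\eta/2)$. Since $m_{s^\circ}\le1$, there is a point $|z'|\le B$ with $Y_{s^\circ}(z')<\log K$. If $\bar e\ge B\tau$, then (5) and (9) give
$$\log\frac{\eta}{2K}\le Y_{s^*}(z)-Y_{s^\circ}(z')\le C-\frac{(\bar e-B\tau)^2-(\bar e/2+B\tau)^2}{2\tau^2}.$$
Thus $\bar e\le C\tau$ in either case. By (9), $|b_{s^*}-b_{s^\circ}|\le C\tau$.

With $\Lambda_s=e^{b_s}(\tau/\sigma)^n$, we have
$$m_s=\int\min\{\Lambda_s\varphi_\tau(a-\Delta_s),\,K\varphi_\sigma(a)\}\,da.$$
Each superlevel set of the integrand is the intersection of two balls whose centers are $e_s$ apart. For fixed $\Lambda_s$, the integral is therefore nonincreasing in $e_s$. It is nondecreasing in $\Lambda_s$, and multiplying $\Lambda_s$ by $t\ge1$ multiplies it by at most $t$. For small $\tau$, we conclude that
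$$m_{s^*}\le e^{C\tau}m_{s^\circ}\le1+\eta\le K-\eta.$$
∎

**Proof of the theorem.** Put $\mathcal E=\|h-h_{\rm E}\|$ and $M=\min(1/\sigma,\mathcal E/\tau^2)$. The policy space is finite-dimensional, so $\beta\mathcal E\le\bar e\le C\mathcal E$.

By the reproducing property, the nonnegativity of each $g_s$, and Lemmas 2 and 3,
$$\langle G_{\rm pull},h_{\rm E}-h\rangle=\sum_s\frac{d_h(s)g_se_s}{\sigma}\ge\beta\mathcal EM. \tag{14}$$

Since $\sum_s\nabla d_h(s)=0$, we have $\|G_{\rm drift}\|\le C\max_{s,s'}|R_s-R_{s'}|$. These differences are at most $c$. When $\mathcal E\le\tau$, the Lipschitz property of $F$, together with (5) and (9), also gives
$$|R_s-R_{s'}|\le|b_s-b_{s'}|+\frac{\bar e^2}{2\tau^2}+\frac{2\sigma\bar e\,\mathbb E|Z|}{\tau^2}\le C\Big(\frac{\mathcal E}{\tau}+\tau-\sigma\Big).$$
Using $\min(1,\mathcal E/\tau)\le\tau M$ and (7), we obtain
$$\|G_{\rm drift}\|\le C(1+c)(\tau M+\tau-\sigma),\qquad \|G_{\rm pull}\|\le C(1+c)M. \tag{15}$$
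The constant in (15) does not depend on $c$.

Choose a large constant $C_1$, and then a small $\tau_0$. There are two cases.

*Case 1: $M\ge C_1(\tau-\sigma)$.* By (14) and (15), $\langle G,h_{\rm E}-h\rangle\ge\beta\mathcal EM$ and $\|G\|\le CM$. Since $\tau^2M\le\mathcal E$, for small $\alpha$ the next error $\mathcal E'$ satisfies
$$\mathcal E'^2\le\mathcal E^2-2\beta\alpha\tau^2\mathcal EM+C^2\alpha^2\tau^4M^2\le\mathcal E^2\Big(1-\beta\alpha\min\Big\{1,\frac{\tau^2}{\sigma\mathcal E}\Big\}\Big).$$

*Case 2: $M<C_1(\tau-\sigma)$.* For small $\tau$ we have $1/\sigma>C_1\tau$, so $\mathcal E<C_1\tau^2(\tau-\sigma)$. By (15), $\mathcal E'\le C_2\tau^2(\tau-\sigma)$ for a constant $C_2\ge C_1$.

The ball of radius $C_2\tau^2(\tau-\sigma)$ about $h_{\rm E}$ is therefore invariant. Until the iterates enter it, Case 1 applies and the error is at most $\mathcal E_0$. Iterating the contraction proves (4). ∎

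### C.2 Proof of Corollary 1

Theorem 3 gives sufficiency, and Theorem 1 excludes $c>c^*(\mu)$.

Any equilibrium has $v\le K$ and $\mathbb E_{\rho_h}v=1$. If $c<\log2$, none exists. If $c=\log2$, any equilibrium has $v\equiv1$, so $G=0$.

For $c=c^*(\mu)$, take $\mathcal M(1-\mu,0)$ with $\kappa=I$, $h_{\rm E}=0$, $h_0=(0,1)$ and $\sigma=\tau$. There is no drift, $\theta_1$ stays zero, and $\omega K=1$. By Lemma 1(ii), while $\theta_2\in[1/2,1]$ each step has length at most $Ce^{-1/(4096\tau^2)}$. Halving the error thus takes at least $\beta e^{1/(4096\tau^2)}$ steps, whereas (4) allows only $O(1/(\alpha\tau))$. ∎

### C.3 Proof of Corollary 2

The left side of (14) is nonnegative for every $\ell$. By Lemmas 2 and 3, inequality (14) holds with a single constant for all $\ell\in[1-\mu/2,1-\mu/4]$. It therefore holds for the averaged pull, with a smaller constant.

The bounds (15) can also be averaged, since $\int_0^1\log(1+1/\ell)\,d\ell<\infty$. The rest of the proof of Theorem 3 uses only (14) and (15). ∎

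## D Related Works

The closest work is Wang et al. (2024), from which we take CREDO and the Gaussian kernel model. The vanishing of gradients under a nearly perfect discriminator was analyzed by Arjovsky and Bottou (2017). Peng et al. (2019) counter it with an information bottleneck, and Wu et al. (2020) stabilize training by reweighting generated samples. Kostrikov et al. (2019) showed that the values of the reward can steer an imitator away from the expert. The drift in our examples is an effect of that kind.

The capped ratio $\min(\lambda u,K)$ is known in another setting. Verine et al. (2024) show that it gives the optimal rejection sampler under a budget, and credit its form to Grover et al. (2018). They reject generated samples and train on the divergence after rejection. Here the same ratio arises from dropping demonstrations, and it is used as a reward in a Markov decision process. Rewarding a top fraction of samples is the idea behind the cross-entropy method (Rubinstein 1999).

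Orsini et al. (2021) and Chirra et al. (2025) study reward shapes empirically. Guan et al. (2021) prove global convergence of GAIL when the objective is strongly concave in the reward parameter. Luo et al. (2024) prove local stability of a regularized GAIL in a one-step setting. These results do not cover filtered demonstrations or the deterministic limit studied here. To our knowledge, Theorems 1–3 are the first convergence and divergence results for CREDO.
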